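\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\Gb}{G^{\mathrm{best}}}
\newcommand{\Gw}{G^{\mathrm{worst}}}

\title{The Welfare Limits of Private Information\\ in a Given Market with Captive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Firms sell a homogeneous good to captive and contested consumers with a common demand curve, and receive arbitrary private signals about which firms each consumer considers. For any number of firms, I characterize the symmetric equilibrium outcomes of symmetric markets, and all equilibrium outcomes of markets with arbitrary captive bases in which contested consumers consider every firm. For symmetric markets and demand with increasing elasticity, I derive the whole set of attainable pairs of consumer and producer surplus. A single information structure has an equilibrium that maximizes both consumer and total surplus for all such demands. It beats uniform pricing exactly when contested consumers differ in the number of firms they consider. It also beats every public segmentation when there are at least three firms and every such number occurs. For a duopoly with unequal captive bases, I obtain the highest industry profit in closed form.
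\end{abstract}

\section{Introduction}

A firm that quotes a price seldom knows how many other quotes the customer holds. She may hold none, or one, or a page of them from a comparison site. Each firm forms its own guess from its own records, and its rivals do not see that guess. This paper asks what such information can do to consumer surplus and profit in a given market, and which information consumers would most like firms to have.

Two firms with public information are well understood. \citet{armstrong2019} show that, when the elasticity of demand is increasing, consumers dislike variation in the profit they generate, and that in a symmetric duopoly no segmentation serves them better than uniform pricing. \citet{csz} find the best and worst public segmentations of any duopoly. \citet{tekdir} lets the captive shares vary as well. The resulting surplus pairs form a lens, whose edges come from the least and the most dispersed prices at each level of profit.

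With more firms and private signals, one extreme is known. \citet{bbm2021} fix the distribution of the \emph{price count}, the number of firms a consumer considers, and find the highest distribution of prices that information can support in a symmetric market. Their bound identifies the best point for firms. It does not identify the best point for consumers with downward-sloping demand, the rest of the attainable set, or the effect of unequal captive bases.

\paragraph{Results} Four linear conditions hold in every equilibrium of every market, whatever the information. They are also sufficient in two leading cases (Theorem~\ref{thm:outcomes}). One is a symmetric outcome in a symmetric market, with any distribution of price counts. The other is any outcome in a market with arbitrary captive bases whose remaining consumers consider all firms. The second case includes every duopoly.

For a symmetric market and demand with increasing elasticity, I find all attainable surplus pairs (Theorem~\ref{thm:lens}). At each level of profit there is a least dispersed and a most dispersed equilibrium distribution of profit per consumer. Neither depends on the shape of demand, and each needs only finitely many signals. The same two distributions bound every asymmetric market with the same price counts.

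In a symmetric market one distribution is best for consumers and for total surplus, under all such demands (Theorem~\ref{thm:best}). The signals that produce it say nothing about whether a customer is captive. They indicate how much competition a firm faces if she is not. Uniform pricing is optimal if and only if all contested consumers have the same price count. This marks the exact reach of the conclusion of \citet{armstrong2019}, since in a duopoly that count is always two. With three or more firms and every count present, no public segmentation attains the optimum.

Finally, in a duopoly with captive shares $\gamma_1\ge\gamma_2$ and $0<\gamma_1+\gamma_2<1$, the highest industry profit, as a fraction of monopoly profit, is
\begin{equation}\label{eq:duo}
\tfrac12\Bigl[\gamma_1-\gamma_2+\sqrt{(\gamma_1+3\gamma_2)(4-3\gamma_1-\gamma_2)}\Bigr].
\end{equation}
When contested consumers consider all firms, I also find exactly which captive bases attain the bound of \citet{bbm2021} (Theorem~\ref{thm:asym}).

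\paragraph{Mechanism} Every sale to a contested consumer leaves some quotes rejected, and these quotes have two effects. They keep the winner from raising its price, which requires some of them to lie close to the winning price. They also tempt the losers to cut their prices, which limits how many can lie close. An information structure is a way of placing the rejected quotes that respects both requirements. In the two cases above I solve this placement problem exactly.

For welfare, what matters is how many quotes are rejected at high prices. Firms tolerate many such losses only if they earn much at high prices, and at a given total profit this means dispersion. Dispersion is therefore smallest when the consumers who collect many quotes are served at the lowest prices. Uniform pricing sorts consumers in this way only on average. Private signals can sort them exactly.

\paragraph{Outline} Section~\ref{sec:model} sets up the model and Section~\ref{sec:outcomes} characterizes equilibrium outcomes. Section~\ref{sec:lens} derives the welfare set, and Section~\ref{sec:corners} studies its best points for consumers and for firms. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes. Three proofs are deferred to the Appendix.

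\subsection{Related Literature}

The model descends from \citet{varian1980}, \citet{bj1983} and \citet{narasimhan1988}. \citet{armstrong2022} study general patterns of consideration under uniform pricing. The search for all surplus pairs begins with \citet{bbm2015}, who treat a monopolist. \citet{bbm2020} and \citet{albrecht2020} find the profit-maximizing public segmentation of a duopoly. \citet{bbm2025} study consumer-optimal information with differentiated goods and unit demand, where price dispersion has no cost of its own.

I borrow from three papers. Measuring a price by the profit it earns, and the concavity of consumer surplus in that measure, come from \citet{armstrong2019}. Describing a welfare set by its least and most dispersed distributions comes from \citet{tekdir}. From \citet{bbm2021} I take the uniform price cut, condition (b) below, which has precursors in \citet{fln2016} and \citet{bbm2017}. The highest profit $\bar P$ of a symmetric market, the distribution that attains it, and the idea of signals that sort consumers by price count are also theirs. The worst edge of my welfare set is a truncation of their distribution. My contributions are the exact characterization for a given market, the best edge and the consumer optimum, and the results for unequal captive bases.

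\section{Model}\label{sec:model}

\subsection{Consumers and Markets}

There are $n\ge2$ firms with zero costs and a unit mass of consumers. Each consumer considers a nonempty set $S$ of firms and buys $D(p)$ units at the lowest price $p$ quoted by a firm in $S$. Ties are broken uniformly. She is \emph{captive} if $|S|=1$ and \emph{contested} otherwise.

A \emph{market} is a distribution $\alpha$ of $S$. Write $\gamma_i$ for the mass of firm $i$'s captives, $\mu_k$ for the mass of consumers with price count $|S|=k$, and $\gb=\sum_i\gamma_i=\mu_1$. Throughout, $0<\gb<1$. The largest count with positive mass is $K$, and the mean count is $\bar k=\sum_kk\mu_k$. A market is \emph{symmetric} if $\alpha(S)$ depends only on $|S|$. It is a \emph{Varian market} if every contested consumer considers all $n$ firms. The captive bases of a Varian market may be unequal.

\subsection{Offers and Depths}

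\begin{assumption}[\citealp{armstrong2019}]\label{ass}
Demand is twice differentiable and strictly decreasing where positive. Its elasticity $\eta(p)=-pD'(p)/D(p)$ is strictly increasing, with $\eta(p^*)=1$ for some $p^*$.
\end{assumption}

Normalize $p^*D(p^*)=1$. Higher prices are dominated, and I let firms choose from $[0,p^*]$. Each such price corresponds to one \emph{offer} $x=pD(p)\in[0,1]$. Let $v(x)$ be the surplus of a consumer who accepts offer $x$. Since $v'=-1/(1-\eta)$, both consumer surplus $v(x)$ and total surplus $v(x)+x$ are strictly decreasing and strictly concave. The game in offers does not depend on $D$, so curvature matters only for welfare.

The \emph{depth} of an offer is $u=1/x\in[1,\infty]$. It is the number of customers a firm needs at that offer to earn as much as from one customer at the monopoly price. Depth $1$ is monopoly, depth $\infty$ is pricing at cost, and the deepest offer wins.

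\subsection{Information and the Question}

An \emph{information structure} draws one signal per firm, from standard Borel spaces, with a joint distribution that depends on $S$. Each firm sees its own signal and chooses a possibly random offer. Equilibrium means Bayes--Nash equilibrium. A \emph{public segmentation} gives all firms the same signal from a finite set. \emph{Uniform pricing} gives them none.

I use the revelation argument of \citet{bm2016}. A joint distribution of $S$ and depths $(u_i)_{i\in S}$ arises in equilibrium under some information structure if and only if it is \emph{obedient}: no firm $i$ gains by replacing $u_i$ with a measurable function of $u_i$. Such deviations are always available, and conversely one can use $u_i$ as firm $i$'s signal. The signals of firms outside $S$ are irrelevant.

An \emph{outcome} is a joint distribution of $(S,I,U)$ with $S\sim\alpha$, where $I\in S$ is the seller and $U$ is the depth of the sale. I ignore the identity of the seller when $U=\infty$. An outcome is \emph{attainable} if it arises in some equilibrium of some information structure, and \emph{symmetric} if relabeling the firms leaves it unchanged. Let $G$ be the distribution of $X=1/U$. Industry profit is $P=\E_G[X]$ and consumer surplus is $C=\E_G[v(X)]$. The question is which outcomes are attainable, and what set $W(\alpha)$ of pairs $(C,P)$ they produce. Both sets are convex, because a public lottery can choose between information structures.

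\section{The Attainable Outcomes of a Market}\label{sec:outcomes}

For a Borel set $B\subseteq[1,\infty]$, let
\[
R_i(B)=\E[X;\ I=i,\ U\in B],\qquad \Gamma_i(B)=\Pr(S=\{i\},\ U\in B)
\]
be firm $i$'s profit and its captive sales at depths in $B$. Its total sales at finite depths are $u\,R_i(du)$. Put $R=\sum_iR_i$ and $\Gamma=\sum_i\Gamma_i$. I write $R_i(t)$ for $R_i([1,t])$, and likewise for the other measures.

\begin{theorem}[attainable outcomes]\label{thm:outcomes}
In any market, every attainable outcome satisfies the following conditions for every firm $i$:
\begin{enumerate}[label=(\alph*)]
\item $\Gamma_i(B)\le R_i(B)$ for every Borel set $B\subseteq[1,\infty]$;
\item $\Pr(i\in S,\ U\le t)\le tR_i(t)$ for every $t\in[1,\infty)$;
\item on $(1,\infty)$, $R$ has a nonincreasing density $h$;
\item on $(1,\infty)$, $R_i$ has a density $h_i\le h/2$.
\end{enumerate}
Conversely, an outcome that satisfies (a)--(d) is attainable if the market is a Varian market, or if the market and the outcome are both symmetric.
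\end{theorem}

\paragraph{What Theorem~\ref{thm:outcomes} says} Condition (a) stops a firm from retreating to its captives at the monopoly price. Condition (b) stops it from cutting all its high prices to one level. Conditions (c) and (d) balance small price increases by winners against small cuts by losers. By (d), no firm makes more than half of the sales at any price strictly between cost and monopoly. Two duopolists therefore split these sales equally, however unequal their captive bases and their information. In a symmetric market the restriction to symmetric outcomes loses nothing for welfare, since a random relabeling of the firms preserves both obedience and $G$.

The proof is in the Appendix. Its main part builds the rejected quotes. First, some contested consumers are given a second quote, placed so that a winner who raises its price loses enough customers. Conditions (a), (c) and (d) make this possible without tempting the firm that supplies the quote. The remaining quotes are then placed wherever the losing firms can still tolerate them, and (b) guarantees that there is room.

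\section{The Welfare Set}\label{sec:lens}

\subsection{One Inequality for Dispersion}

Let $M(t)=\Pr(U\le t)$, and let $N(t)=M(t)-\Gamma(t)$ be its contested part. Define
\begin{equation}\label{eq:T}
T(t)=\E[(tX-1)^+]=tR(t)-M(t)=\int_1^tR(s)\,ds .
\end{equation}
Then $T(t)\ge tP-1$, and $T$ determines $G$. Among offer distributions with the same mean, one is a mean-preserving spread of another, in the sense of \citet{rs1970}, exactly when its $T$ is everywhere at least as large. I count a distribution as a spread of itself.

Let $L(z)$ be the smallest number of quotes that a mass $z$ of contested consumers can reject. Thus $L(0)=0$, and $L$ has slope $k-1$ on successive intervals of length $\mu_k$, for $k=2,\dots,K$. In particular $L(1-\gb)=\bar k-1$. Continue $L$ with slope $K-1$ beyond that point, and put $\Lambda(y)=y+L^{-1}(y)$. This function is increasing and piecewise linear, with slopes $k/(k-1)$.

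\begin{lemma}[rejected quotes force dispersion]\label{lem:ineq}
Every attainable outcome satisfies, for all finite $t\ge1$,
\begin{equation}\label{eq:ineq}
tR(t)\le\Lambda(T(t))+\min\{\gb,R(t)\}.
\end{equation}
If equality holds at $t$, then $\Gamma(t)=\min\{\gb,R(t)\}$, condition (b) binds at $t$ for every firm, and $\E[|S|-1;\,U\le t]=L(N(t))=T(t)$.
\end{lemma}

\begin{proof}
Sum (b) over firms and subtract $M(t)$. Together with the definition of $L$, this gives
\begin{equation}\label{eq:rejected}
L(N(t))\le\E[|S|-1;\ U\le t]\le T(t).
\end{equation}
Hence $tR=T+N+\Gamma\le\Lambda(T)+\Gamma$. By (a), $\Gamma\le\min\{\gb,R\}$. Equality in \eqref{eq:ineq} requires equality at each step.
\end{proof}

For $t>1$, inequality \eqref{eq:ineq} is equivalent to $R(t)\le F(t,T(t))$, where
\[
F(t,y)=\min\Bigl\{\frac{\Lambda(y)}{t-1},\ \frac{\gb+\Lambda(y)}{t}\Bigr\}.
\]
Since $T'=R$ almost everywhere, this is a differential inequality for $T$. The edges of the welfare set come from its solutions with equality.

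\subsection{The Two Edges}

Let $\bar T$ solve $t\bar T'=\gb+\Lambda(\bar T)$ with $\bar T(1)=0$, and put $\bar R=\bar T'$. Define $\bar\tau$ by $\bar T(\bar\tau)=\bar k-1$, and let $\bar P=\bar R(\bar\tau)=\bar k/\bar\tau$. Where $\Lambda$ has slope $k/(k-1)$, differentiation gives $t\bar R'=\bar R/(k-1)$. So $\bar R$ rises from $\gb$, and on that stretch it is proportional to $(t\bar R)^{1/k}$. Meanwhile $t\bar R$ runs from $m_{k-1}$ to $m_k$, where $m_k=\sum_{j\le k}j\mu_j$. Therefore
\[
\bar P=\gb\prod_{k=2}^K\Bigl(\frac{m_k}{m_{k-1}}\Bigr)^{1/k}.
\]
This is the profit bound of \citet{bbm2021}. For lower profits I solve the equation backward from the lowest price.

\begin{lemma}[the least dispersed solution]\label{lem:ode}
Let $\gb\le P\le\bar P$ and $\tau=\bar k/P$. The equation $T'=F(t,T)$ has a unique solution $T_P$ on $(1,\tau]$ with $T_P(\tau)=\bar k-1$, and $T_P(1+)=0$. Its derivative $R_P$ extends to a continuous, strictly increasing function on $[1,\tau]$, with $R_P(\tau)=P$ and $R_P(t_0)=\gb$ for some $t_0$. If $P=\bar P$, then $R_P=\bar R$ and $t_0=1$. Otherwise $R_P(1)=0$.

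Let $\theta(t)$ be the indicator of $t\le t_0$, and let $k(t)-1$ be the slope of $L$ at $L^{-1}(T_P(t))$. Except at finitely many points,
\begin{equation}\label{eq:log}
\frac{R_P'(t)}{R_P(t)}=\frac{1}{(k(t)-1)(t-\theta(t))}.
\end{equation}
\end{lemma}

The proof is in the Appendix. Cut $(1,\tau]$ at $t_0$ and at the jumps of $k$, and call the pieces \emph{tiers}. When $P=\bar P$, count $\{1\}$ as a tier too. There are at most $K$ tiers, and on each interval $R_P$ is a constant times $(t-\theta)^{1/(k-1)}$.

Now define a joint distribution of counts and depths with profit measure $R_P$. Captives buy at depths in $[1,t_0]$, with measure $R_P(dt)$. Contested consumers buy with density $(t-\theta(t))R_P'(t)$, and those at depth $t$ have count $k(t)$. Their mass up to $t$ is
\[
tR_P-T_P-\min\{\gb,R_P\}=L^{-1}(T_P),
\]
which rises from $0$ to $1-\gb$. So each count $k$ receives mass $\mu_k$. Call the resulting offer distribution $\Gb_P$.

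For the other edge, start from $\Gb_{\bar P}$, and move to depth $\infty$ every consumer whose depth $t$ has $\bar R(t)>P$. All of these consumers are contested. Call the result $\Gw_P$. Its profit function is $\min\{\bar R,P\}$. At $P=\gb$ it is perfect segmentation, in which captives pay the monopoly price and the rest pay cost.

\subsection{Signals That Sort Consumers}

\begin{lemma}[tier signals]\label{lem:tiers}
In a symmetric market, each of $\Gb_P$ and $\Gw_P$ arises in equilibrium with at most $K+1$ signals per firm. If $n\ge K^2$, each also arises under a public segmentation.
\end{lemma}

\begin{proof}
\emph{The signals.} Consider $\Gb_P$ and write $R=R_P$. Assign the consumers of each count at random to tiers, in the proportions just described. For a consumer with count $k$, draw the depths of her $k$ firms independently from $R/P$, conditional on the deepest lying in her tier. For $k\ge2$, the winning depth then has density proportional to $R^{k-1}R'$, and so to $(t-\theta)R'$, as required. Given a winning depth $u$, the $k-1$ losing depths are independent with distribution function $R(\cdot)/R(u)$.

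By symmetry I can check obedience after summing over firms. A firm at depth $y$ has $y$ customers per unit of $R(dy)$. It suffices to show that at any other finite depth $t$ it would have at most $t$.

\emph{Price cuts.} By \eqref{eq:log}, the measure of quotes at $y$ that lose to a winner at $u>y$ is
\[
(k-1)(u-\theta)R'(u)\,du\,\frac{R(dy)}{R(u)}=du\,R(dy).
\]
Moving to $t>y$ therefore adds at most $t-y$ customers.

\emph{Price increases.} Let $t<y$, $k=k(y)$ and $\theta=\theta(y)$. At depths $s<y$ we have $k(s)\le k$ and $\theta(s)\ge\theta$. Integrating \eqref{eq:log} gives $(R(t)/R(y))^{k-1}\le(t-\theta)/(y-\theta)$. The number of customers the firm keeps is thus at most
\[
\theta+(y-\theta)\bigl(R(t)/R(y)\bigr)^{k-1}\le t .
\]

\emph{Finitely many signals.} The conditioning events involve only tiers. Given the tiers of the firms, their depths are independent, each distributed as $R$ conditioned on its tier. It is therefore enough to tell each firm its tier and let it randomize. For $\Gw_P$, use the same construction with $\bar R$ cut off at $P$. One more signal identifies the consumers at depth $\infty$, to whom all firms offer zero.

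\emph{A public version.} If $n\ge K^2$, give each tier its own group of $K$ firms. Draw counts and tiers as before. A consumer with $j$ quotes in a tier now considers $j$ firms chosen uniformly from its group. Each firm faces $1/K$ of the demand that its tier faced, so the same strategies form an equilibrium with no signals. Consumers at depth $\infty$ form a separate segment. Finally, relabel the firms by a uniformly random public permutation. This makes $S$ uniform among sets of its size, so the segments average to the symmetric market.
\end{proof}

\subsection{Characterization}

\begin{theorem}[the welfare set]\label{thm:lens}
In any market, every attainable outcome has $\gb\le P\le\bar P$. Its offer distribution $G$ is a mean-preserving spread of $\Gb_P$, and $\Gw_P$ is a mean-preserving spread of $G$. Hence, under Assumption~\ref{ass},
\[
W(\alpha)\subseteq\bigl\{(C,P):\ \gb\le P\le\bar P,\ \ \E_{\Gw_P}[v]\le C\le\E_{\Gb_P}[v]\bigr\}.
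\]
If the market is symmetric, the two sets are equal. If in addition $n\ge K^2$, public segmentations produce the whole set.
\end{theorem}

\begin{proof}
\emph{Profit.} Condition (a) gives $P\ge\gb$. By Lemma~\ref{lem:ineq}, $tT'\le\gb+\Lambda(T)$, and $T(1)=0$. Since $\Lambda$ is Lipschitz, Gr\"onwall's inequality gives $T\le\bar T$. Thus $\bar\tau P-1\le T(\bar\tau)\le\bar k-1$, which is $P\le\bar P$.

\emph{The worst edge.} We have $tR\le\gb+\Lambda(\bar T)=t\bar R$, and so $R\le\min\{\bar R,P\}$. By \eqref{eq:T}, $\Gw_P$ is a spread of $G$.

\emph{The best edge.} The function \eqref{eq:T} of $\Gb_P$ is $T_P$, continued as $tP-1$ beyond $\tau$. Take any attainable outcome with profit \emph{at least} $P$. Then $T\ge T_P$ on $[\tau,\infty)$. Suppose $\Delta=T_P-T$ is positive somewhere in $(1,\tau)$. Since $F$ increases in its second argument,
\[
\Delta'\ge F(t,T_P)-F(t,T)\ge0
\]
almost everywhere on $(1,\tau)$ where $\Delta>0$. So $\Delta(\tau)>0$, a contradiction. Hence $T\ge T_P$ everywhere.

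\emph{Attainment.} Concavity of $v$ gives the inclusion. In a symmetric market Lemma~\ref{lem:tiers} attains both edges, and a public lottery between them attains every point in between.
\end{proof}

The two edges meet only at $\bar P$. Below it, $\Gw_P$ has an atom at the monopoly offer and $\Gb_P$ has none.

\section{Who Reaches the Corners}\label{sec:corners}

\subsection{The Best Information for Consumers}

Write $G^*=\Gb_{\gb}$, and let $r$ be the number of counts $k\ge2$ with $\mu_k>0$. For $G^*$ we have $t_0=\tau$, so there are $r$ tiers, one for each such count.

\begin{theorem}[the consumer optimum]\label{thm:best}
In a symmetric market, under Assumption~\ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item An attainable outcome maximizes consumer surplus if and only if $G=G^*$. The same holds for total surplus. An information structure with $r$ signals per firm attains $G^*$.
\item Some equilibrium under uniform pricing attains $G^*$ if and only if $r=1$.
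\item If $n<2r$, no public segmentation attains $G^*$. This is the case whenever $n\ge3$ and all counts $1,\dots,n$ occur.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every attainable outcome has $P\ge\gb$, so the proof of Theorem~\ref{thm:lens} gives $T\ge T_{\gb}$. Let $f(x)$ be $-v(x)$ or $-v(x)-x$. Then
\[
f(x)=f(0)+f'(0)x+\int_0^1(x-s)^+\,df'(s),
\]
where $f'(0)\ge0$ and the measure $df'$ has full support. Hence $\E_Gf\ge\E_{G^*}f$, with equality only if $T=T_{\gb}$. The construction in Lemma~\ref{lem:tiers} attains $G^*$ with one signal per tier.

(ii) If $r=1$, that construction gives no information. For the converse, suppose $G=G^*$. Then \eqref{eq:ineq} binds on $[1,\tau]$. By Lemma~\ref{lem:ineq}, $\Gamma=R$ and both inequalities in \eqref{eq:rejected} bind. Equality in the first, at the ends of the tiers, means that consumers with count $k\ge2$ buy only in the tier of that count.

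Under uniform pricing, offers are independent of $S$, and every firm is considered by some consumers with the smallest contested count. So no firm goes beyond the first tier. Since $G^*$ has sales in every tier, $r=1$.

(iii) Suppose a public segmentation attains $G^*$. Each segment is a market in equilibrium and satisfies (a)--(d). In the aggregate, (a) binds, and so does the second inequality in \eqref{eq:rejected} for $t\le\tau$. Both therefore bind in every segment of positive weight.

Take a segment with sales in the first tier. Its $T$ is strictly increasing on all later tiers, so it has rejected quotes, and hence sales, in each of them. By (d), at least two firms sell in each tier.

A firm $i$ that sells in the tier of count $k$ has contested customers there, because its sales $uR_i(du)$ exceed its captive sales $R_i(du)$. So some consumers with count $k$ in this segment consider it. They never buy beyond that tier, and within the segment the firm's offer is independent of $S$. The firm therefore never goes beyond that tier. It follows that each firm sells in at most one tier, and $n\ge2r$.
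\end{proof}

\paragraph{What the optimal signals reveal} Under each signal a firm earns exactly the monopoly profit on its captives. It is also willing to move to depth $\tau$, where it would serve everyone who considers it. So among the consumers who consider a firm, the captive share is $1/\tau=\gb/\bar k$ after every signal, just as it is before. A rule that forbids data from predicting whether a potential customer is captive permits the consumer optimum of every symmetric market. A rule that forbids all data excludes it whenever $r\ge2$.

\subsection{Unequal Captive Bases}

An asymmetric market need not fill the set in Theorem~\ref{thm:lens}. For Varian markets, Theorem~\ref{thm:outcomes} settles what it can reach.

\begin{theorem}[asymmetry]\label{thm:asym}
In a Varian market:
\begin{enumerate}[label=(\roman*)]
\item $G^*$ is attainable if and only if all $\gamma_i$ are equal.
\item The profit $\bar P$ is attainable if and only if
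\[
\frac{\gb}{2(n-1)}\le\gamma_i\le\frac{\gb}{n-1}\qquad\text{for every }i.
\]
\item If $n=2$ and $\gamma_1\ge\gamma_2$, the attainable profits form the closed interval from $\gb$ to \eqref{eq:duo}.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Holding $\gb$ fixed, any asymmetry denies consumers the optimum of the symmetric market. In a duopoly it also lowers the highest profit. With three or more firms, private signals offset a range of asymmetries completely. With three firms, for instance, it is enough that each holds a quarter of the captives.

\section{The Linear Demand $D(p)=2-p$}\label{sec:example}

Here $v(x)=1-x/2+\sqrt{1-x}$, and the deadweight loss is $2-C-P$.

\subsection{Three Firms}

Take the symmetric market with $(\mu_1,\mu_2,\mu_3)=(0.15,0.15,0.7)$. Then $\bar k=2.55$, and $G^*$ has $\tau=17$ and
\[
R(t)=\tfrac{3}{160}(t-1)\ \text{ on }[1,5],\qquad R(t)=\tfrac{3}{80}\sqrt{t-1}\ \text{ on }[5,17].
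\]
Call the two signals \emph{high} and \emph{low}, after the prices they induce. A captive's firm receives each with probability one half. When the count is two, both firms receive \emph{high}. When it is three, the seven profiles with at least one \emph{low} are equally likely.

A high firm draws its depth from $F_H(t)=(t-1)/4$ on $[1,5]$. A low firm draws it from $F_L(t)=\sqrt{t-1}/2-1$ on $[5,17]$. Summed over firms, sales at a depth $t\le5$ are $0.075+0.3F_H$ after the high signal and $0.075+0.3F_H^2$ after the low one. At $t\in[5,17]$ they are $0.075+0.3(1+F_L)^2$ after either. Each expression is at most $0.075t$, with equality on the firm's own tier, so this is an equilibrium.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Information & Profit & Consumer surplus & Deadweight loss\\
\midrule
Best for consumers & 0.1500 & 1.8433 & 0.0067\\
Uniform pricing & 0.1500 & 1.8411 & 0.0089\\
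Perfect segmentation & 0.1500 & 1.7750 & 0.0750\\
Best for firms & 0.4632 & 1.4314 & 0.1054\\
\bottomrule
\end{tabular}
\caption{Four outcomes of the three-firm market. The second row is the symmetric equilibrium and is computed by numerical integration.}\label{tab}
\end{table}

In Table~\ref{tab}, the optimal signals remove about a quarter of the deadweight loss of uniform pricing at no cost to firms. The gain is small next to the harm that other signals can do. By Theorem~\ref{thm:best}(iii), no public segmentation matches it.

\subsection{Two Unequal Firms}

\citet{tekdir} works through the duopoly with captive shares $(0.4,0.2)$. Profit is $0.6$ under perfect segmentation and $0.7$ under uniform pricing. The best public segmentation for firms, in which only one firm has captives in each segment \citep{bbm2020}, yields $\gb(2-\gb)=0.84$. By \eqref{eq:duo}, private signals raise this to $(0.2+\sqrt{2.6})/2\approx0.906$. The bound $\bar P=\sqrt{0.84}\approx0.917$ is out of reach.

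\section{Conclusion}\label{sec:conclusion}

In symmetric markets and in Varian markets, four linear conditions describe what information can do to prices. In symmetric markets they yield the whole welfare set, and one information structure is best for consumers under every demand with increasing elasticity. Keeping firms uninformed is best only when all contested consumers collect the same number of quotes. Otherwise consumers gain when firms learn something about how widely a customer has searched and nothing about whether she is captive.

The analysis has two limits. For other asymmetric patterns of consideration I prove only that the conditions are necessary. And an outcome counts as attainable when one equilibrium produces it, so the optimal signals may admit other equilibria.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:outcomes}}

\paragraph{Necessity} If firm $i$ replaces every depth in $B$ by $1$, it gives up $R_i(B)$ and earns at least $\Gamma_i(B)$. This gives (a). If it replaces every depth in $[1,t]$ by $t+\varepsilon$, it gives up $R_i(t)$ and serves every consumer with $i\in S$ and $U\le t$. Letting $\varepsilon\to0$ gives (b).

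Fix $1\le a<b<\infty$. Let $E_i$ be the event that $I=i$, $U\in[a,b)$, and some other firm in $S$ has depth at least $a$. If firm $i$ replaces depths in $[a,b)$ by $a$, it keeps all the customers it had at those depths outside $E_i$. Obedience requires $\int_{[a,b)}u\,dR_i-\Pr(E_i)\le aR_i([a,b))$, that is,
\[
\Pr(E_i)\ge\int_{[a,b)}(u-a)\,dR_i .
\]
Let $E_j'$ be the event that $j\in S$, $I\ne j$ and $a\le u_j\le U<b$. If firm $j$ replaces depths in $[a,b)$ by $b$, it keeps its customers and gains all of $E_j'$. Obedience requires
\[
\Pr(E_j')\le\int_{[a,b)}(b-u)\,dR_j .
\]
The events $E_i$ are disjoint, and $E_i\subseteq\bigcup_{j\ne i}E_j'$. Hence
\begin{equation}\label{eq:local}
\int_{[a,b)}(2u-a-b)\,dR\le0,\qquad
\int_{[a,b)}(u-a)\,dR_i\le\int_{[a,b)}(b-u)\,d(R-R_i).
\end{equation}

Let $\omega$ be a smooth probability density supported in $(0,\varepsilon)$. For $s>1$, put $f_i(s)=\int\omega(u-s)\,R_i(du)$ and $f=\sum_if_i$. Averaging \eqref{eq:local} over translates of $[a,b)$ shows that it also holds with $f_i(s)\,ds$ in place of $dR_i$. Divide the first inequality by $(b-a)^3/6$ and the second by $(b-a)^2/2$, and let $b\downarrow a$. This gives $f'\le0$ and $f_i\le f-f_i$. Now let $\varepsilon\to0$. On $(1,\infty)$ the measure $R$ has a nonpositive distributional derivative, so it has a nonincreasing density, and $R_i\le R-R_i$. These are (c) and (d).

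\paragraph{Sufficiency} Draw $(S,I,U)$ from the given outcome and recommend depth $U$ to firm $I$. It remains to choose depths for the other firms in $S$. Choose versions of the densities for which (c), (d) and $\sum_ih_i=h$ hold everywhere on $(1,\infty)$.

By (b) at $t=1$, $\Pr(i\in S,U=1)\le\Pr(I=i,U=1)$ for all $i$. So only captives buy at depth $1$. By (a), only contested consumers buy at depth $\infty$, and for them I recommend $\infty$ to every firm in $S$. Steps 1 and 2 treat $1<U<\infty$.

\emph{Step 1: a rival that restrains the winner.} Given $(I,U)=(i,u)$, condition (a) says that the consumer is captive with probability at most $1/u$. I can therefore give her a label $Y\in[1,u]$ with
\begin{equation}\label{eq:label}
\Pr(Y\le t\mid I=i,\ U=u)=t/u,\qquad 1\le t\le u,
\end{equation}
in such a way that all captives have $Y=1$. Among contested consumers, draw $Y$ independently of $S$ given $(I,U)$. On $1<y<u$, the density of $(I,U,Y)$ at $(i,u,y)$ is $h_i(u)$.

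When $Y>1$, I choose a \emph{guard} $J\in S\setminus\{I\}$ and recommend depth $Y$ to it. Let $g_j(u,y)$ be the density of $(J,U,Y)$. I claim that guards can be chosen so that
\begin{equation}\label{eq:guard}
g_j(u,y)\le h_j(y),\qquad 1<y<u .
\end{equation}
In the symmetric case, choose $J$ uniformly from $S\setminus\{I\}$. Then $g_j(u,y)=h(u)/n\le h(y)/n=h_j(y)$ by (c).

In a Varian market any firm other than $I$ can be the guard. Fix $(u,y)$ with $h(u)>0$, and put $\beta_i=h_i(u)/h(u)$ and $\beta'_j=h_j(y)/h(y)$. The first is the distribution of $I$ given $(U,Y)=(u,y)$. There is a coupling of $\beta$ and $\beta'$ with no mass on the diagonal. Indeed, Hall's condition holds for a single row because $\beta_i\le\frac12\le1-\beta'_i$ by (d), and any two rows together reach all columns. Take the coupling of least Euclidean norm, which is Borel in $(\beta,\beta')$, and use it to draw $J$ given $I$. Then $g_j(u,y)=h(u)\beta'_j\le h_j(y)$ by (c).

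\emph{Step 2: the other rivals.} Call a firm in $S$ a \emph{bystander} if it is neither the winner nor a guard. For each firm $j$, define a measure on pairs $1\le y<z<\infty$ by
\[
Q_j(dy,dz)=R_j(dy)\,dz-g_j(z,y)\,dy\,dz .
\]
It is nonnegative by \eqref{eq:guard}. Its mass on $\{z\le t\}$ is
\begin{align*}
q_j(t)&=\int_{[1,t]}(t-y)\,R_j(dy)-\Pr(J=j,\ U\le t)\\
&=tR_j(t)-\Pr(I=j,\ U\le t)-\Pr(J=j,\ U\le t).
\end{align*}
Let $b_j(t)=\Pr(j\text{ is a bystander},\ U\le t)$. Condition (b) says exactly that $b_j(t)\le q_j(t)$. Both functions are continuous, nondecreasing and zero at $t=1$.

When $j$ is a bystander, set
\[
Z_j=\min\{z\ge1:\ q_j(z)=b_j(U)\}\le U .
\]
On this event $b_j(U)$ is distributed as Lebesgue measure on an interval starting at zero. The distribution of $Z_j$ on this event is therefore at most the $z$-marginal of $Q_j$. Draw firm $j$'s depth from the conditional distribution of $y$ given $z=Z_j$ under $Q_j$. When $j$ is the guard, set $Z_j=U$.

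Adding the two roles gives the following. On the event that $j\in S$ and another firm wins at a finite depth, we have $u_j<Z_j\le U$, and
\begin{equation}\label{eq:room}
\text{the distribution of }(u_j,Z_j)\text{ is at most }R_j(dy)\,dz\text{ on }\{y<z\}.
\end{equation}
In particular firm $I$ is the unique winner whenever $U<\infty$, so the recommendations produce the given outcome.

\emph{Step 3: obedience.} A firm recommended $\infty$ faces a rival who offers zero, and it cannot earn anything. By \eqref{eq:room}, the distribution of firm $j$'s finite recommendations is absolutely continuous with respect to $R_j$. At recommendation $y$, it has $y$ customers and earns $1$ per unit of $R_j(dy)$.

Suppose it moves to $t<y$. It gains no one, and it loses to the guard every customer with $Y>t$. By \eqref{eq:label} it keeps at most $t$ customers. Suppose instead it moves to a finite $t>y$. It can gain only consumers with $U\le t$, and these have $Z_j\le t$. By \eqref{eq:room} there are at most $t-y$ of them. In both cases it has at most $t$ customers at the offer $1/t$, so it earns at most $1$. Moving to $\infty$ earns zero. Integrating over $y$ shows that no deviation is profitable. \qed

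\subsection*{Proof of Lemma~\ref{lem:ode}}

The function $F$ is locally Lipschitz on $(1,\infty)\times[0,\infty)$. With $R=T'$, the equation $T'=F(t,T)$ is equivalent to
\begin{equation}\label{eq:equal}
tR=\Lambda(T)+\min\{\gb,R\}.
\end{equation}
The zero function solves it. So does $\bar T$, because $\bar R\ge\gb$. Since $\tau\ge\bar\tau$, we have $0<\bar k-1\le\bar T(\tau)$. Solutions cannot cross, so $T_P$ exists and is unique on $(1,\tau]$, with $0<T_P\le\bar T$. Hence $T_P(1+)=0$. Moreover $T_P=\bar T$ if and only if $P=\bar P$. Because $\Lambda(\bar k-1)=\bar k-\gb$ and $P\ge\gb$, the value $R=P$ solves \eqref{eq:equal} at $t=\tau$. So $R_P(\tau)=P$.

The function $R_P=F(t,T_P)$ is positive and locally Lipschitz. Differentiating \eqref{eq:equal} gives
\[
\bigl(t-\mathbf 1\{R_P<\gb\}\bigr)R_P'=\frac{R_P}{k(t)-1}
\]
almost everywhere. So $R_P$ is strictly increasing and has a limit at $1$.

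If $R_P(1)\ge\gb$, then $T_P$ solves the initial value problem that defines $\bar T$. In that case $P=\bar P$ and $t_0=1$. Otherwise $R_P$ reaches $\gb$ at a unique $t_0\in(1,\tau]$. Near $1$ it is then proportional to a positive power of $t-1$, so $R_P(1)=0$. In both cases $k$ and $\theta$ are step functions with finitely many jumps, and \eqref{eq:log} holds between the jumps. \qed

\subsection*{Proof of Theorem~\ref{thm:asym}}

\emph{Part (i).} If the $\gamma_i$ are equal, the market is symmetric and Lemma~\ref{lem:tiers} applies. Conversely, suppose $G=G^*$. Total profit is $\gb$, so by (a) each firm earns $\gamma_i$. By Lemma~\ref{lem:ineq}, (b) binds at $\tau$, which gives $\gamma_i+1-\gb=\tau\gamma_i$. So $\gamma_i=(1-\gb)/(\tau-1)$ for all $i$.

\emph{Part (ii).} Suppose $P=\bar P$. The two edges coincide, so by Theorem~\ref{thm:lens}, $R(t)=\bar R(t)=\gb\,t^{1/(n-1)}$ on $[1,\bar\tau]$. By Lemma~\ref{lem:ineq}, all captives buy at depth $1$ and (b) binds on this interval, so $tR_i(t)=\gamma_i+N(t)$. Summing over $i$ to eliminate $N$ gives
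\begin{equation}\label{eq:Ri}
R_i(t)=\frac{R(t)}n+\frac{\gamma_i-\gb/n}{t},\qquad
t^2h_i(t)=\frac{t^2h(t)}n-\Bigl(\gamma_i-\frac\gb n\Bigr).
\end{equation}
The requirement $0\le h_i\le h/2$ now reads
\[
-\Bigl(\frac12-\frac1n\Bigr)t^2h(t)\le\gamma_i-\frac\gb n\le\frac{t^2h(t)}n .
\]
The function $t^2h(t)=\gb\,t^{n/(n-1)}/(n-1)$ is increasing. So the requirement holds on $(1,\bar\tau)$ if and only if it holds in the limit $t\downarrow1$, where it reduces to the stated bounds.

Conversely, assume those bounds. Put all captives at depth $1$, and let firm $i$ sell to contested consumers with density $th_i(t)$ on $(1,\bar\tau)$, with $h_i$ as in \eqref{eq:Ri}. This outcome has profit $\bar P$ and satisfies (a)--(d), so it is attainable.

\emph{Part (iii), upper bound.} Put
\[
\delta=\gamma_1-\gamma_2,\quad A=\gamma_2+\frac\delta4,\quad B=1-\gamma_1+\frac\delta4,\quad \rho=\sqrt{A/B},\quad \sigma=\frac{1+\rho}2 .
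\]
Then $0<\rho<\sigma<1$, and \eqref{eq:duo} equals $\delta/2+2\sqrt{AB}$.

By (d), $h_1=h_2$. So $R_1(t)-R_2(t)$ is a constant $d$, of either sign, and the firms' sales up to $t$ also differ by $d$. With $T_2(t)=\int_1^tR_2(s)\,ds$, it follows that
\[
M=2(tR_2-T_2)+d,\qquad T=2T_2+(t-1)d .
\]
Condition (b) implies $M-\gamma_2\le tR_1$ and $M-\gamma_1\le tR_2$. These say
\[
tR_2-2T_2\le\gamma_2+(t-1)d,\qquad tR_2-2T_2\le\gamma_1-d .
\]
The left side of each is $t^3(T_2/t^2)'$. Multiply by $2/t^3$, and integrate the first inequality over $[1,1/\sigma]$ and the second over $[1/\sigma,1/\rho]$:
\begin{align*}
2\rho^2T_2(1/\rho)&\le(\gamma_2-d)(1-\sigma^2)+2d(1-\sigma)+(\gamma_1-d)(\sigma^2-\rho^2)\\
&=\gamma_2+\delta\sigma^2-\gamma_1\rho^2-d\rho(1-\rho).
\end{align*}
Hence $\rho^2T(1/\rho)\le\gamma_2+\delta\sigma^2-\gamma_1\rho^2$, whatever the value of $d$. Since $T(1/\rho)\ge P/\rho-1$, we get $\rho P\le A+\delta\rho/2+B\rho^2$. This is $P\le\delta/2+2\sqrt{AB}$.

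\emph{Part (iii), attainment.} Set
\[
d=\delta\sigma,\qquad a=\gamma_2+d,\qquad w=a-\delta\sigma^2=(1-\gamma_1)\rho^2 ,
\]
where the last equality uses $A=B\rho^2$. At depth $1$, firm~1 serves a mass $a$ of its captives and firm~2 serves all of its captives. Let $h_1=h_2$ equal $a$ on $(1,1/\sigma)$, equal $w\le a$ on $(1/\sigma,1/\rho)$, and vanish beyond. Firm~1's remaining $\delta(1-\sigma)$ captives buy with density $d\le a$ on $(1,1/\sigma)$. All other sales go to contested consumers. Conditions (a), (c) and (d) hold by construction.

To check (b), consider the two intervals in turn. On $[1,1/\sigma]$,
\[
R_1=at,\qquad R_2=at-d,\qquad M=\gamma_2+at^2,\qquad \Gamma_1=\gamma_2+dt .
\]
So $M-\Gamma_2=tR_1$ and $M-\Gamma_1=tR_2$. On $[1/\sigma,1/\rho]$,
\[
R_1=wt+d,\qquad R_2=wt,\qquad M=\gamma_1+wt^2,\qquad \Gamma_1=\gamma_1 .
\]
So $M-\Gamma_1=tR_2$, and $M-\Gamma_2=\delta+wt^2\le tR_1$ because $dt\ge\delta$. Also $M(1/\rho)=1$, so every consumer is served and (b) continues to hold beyond $1/\rho$. By Theorem~\ref{thm:outcomes} this outcome is attainable. Its profit is $d+2w/\rho=\delta/2+2B\rho=\delta/2+2\sqrt{AB}$.

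Finally, (a) gives $P\ge\gb$, and perfect segmentation earns $\gb$. Public lotteries give every profit in between. \qed

\end{document}
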